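# How Much Does a Single Conservation Rate Cost? Nearly Tight Bounds for the FedStream Incentive Game

Claude

*Autonomous unpublished manuscript*

## Abstract

FedStream keeps federated training data fresh by announcing one reward and one conservation rate. We study how far its server objective can be improved by any mechanism that covers the clients' quadratic costs, evaluating FedStream at its mean-field equilibrium. With equally weighted rounds and a long horizon, its worst-case ratio to the optimum lies between $\max\{1.601,r^2\}$ and $\max\{1.622,r^2\}$, where $r$ bounds the ratio between clients' heterogeneity levels. The key step is a lower bound for all dynamic buffer policies, which steady sliding windows meet up to half a round of staleness when heterogeneity levels are equal. With known costs and verifiable sample ages, a two-parameter price that falls with staleness has long-run ratio at most $35/27$ for every $r$, and round-dependent prices reach $2^{1/3}$, the best possible for linear prices. If early rounds are geometrically discounted instead, FedStream loses a factor $\Theta(T^{1/3})$ over $T$ rounds on every fixed instance.

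## 1. Introduction

A federated client with a data stream must decide how much to collect and how long to keep it. Long retention gives a large training set at little collection cost, but the set becomes stale. Since clients bear the costs, the server has to pay for the balance it wants.

FedStream (Anonymous, 2025) models this as a Stackelberg game. The server announces a reward $R$ and a conservation rate $\theta$. In each round, every client keeps a fraction $\theta$ of its buffer, adds new data, and receives a share of $R$. The server's cost combines payment with penalties for small volume, staleness and heterogeneity. DUFL (Liu & Wang, 2025) studies the same game without heterogeneity.

Both works search numerically for the best pair $(R,\theta)$. This leaves two questions. 1) *Buffer updates:* how much could be saved by client-specific retention, deletion by age, or collection in bursts? 2) *Payments:* how much of that saving can a simple payment rule recover?

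Three difficulties arise. First, staleness is a ratio, so the optimization over dynamic policies is not convex. Second, optimal retention times can differ by orders of magnitude across clients, and one rate must serve them all. Third, a good buffer policy must also be something that self-interested clients choose.

We address these by charging collection costs to later rounds, comparing FedStream with the resulting optimal windows, and pricing samples by their marginal value. All results concern FedStream's objective, quadratic costs and mean-field equilibrium. Our contributions are as follows.

- **A lower bound for every policy.** For equally weighted rounds, we bound the cost of arbitrary collection and deletion. With equal heterogeneity levels, explicit sliding windows attain the bound in the long run, up to a rounding term that vanishes for integer windows (Theorem 3.3).
- **The room for improvement.** For equally weighted rounds and long horizons, we determine FedStream's worst-case ratio within 1.4% for every heterogeneity ratio $r$, and exactly for $r\ge1.28$ (Theorem 5.2).
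- **The effect of discounting.** With a fixed geometric discount on early rounds, the ratio grows as $T^{1/3}$ (Proposition 5.4).
- **A better mechanism.** With known costs, verifiable ages and equally weighted rounds, a staleness price has long-run ratio at most $35/27$. Letting it vary by round gives $2^{1/3}$, which no linear pricing improves in the worst case (Theorem 5.5).

Section 2 reviews related work. Section 3 gives the lower bound, Section 4 describes the game, and Section 5 analyzes it. Section 6 presents a hard instance and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1. Incentive Mechanism

The closest works are FedStream and DUFL, from which we take the model. To our knowledge, no approximation guarantee for their mechanism against general mechanisms was known.

Two other lines are relevant. (1) *Efficiency of simple rules:* Johari & Tsitsiklis (2004) bound the efficiency loss of proportional allocation, and Hartline & Roughgarden (2009) compare simple and optimal auctions. We ask the same kind of question about aging buffers. (2) *Pricing freshness:* Wang & Duan (2019) use age-dependent rewards, and Zhang et al. (2020) price fresh updates. Age-dependent pricing is therefore not new. Our contribution is its guarantee in a model where buffer volume and mean age both matter.

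### 2.2. Data Staleness Optimization

Immorlica et al. (2021) show that on-off sampling is asymptotically optimal for tracking a Gaussian state with linear sampling costs and an outside option. Zhao & Liang (2026) analyze server-controlled admission under a fixed retention horizon, for stationary data and without incentives. Dorn et al. (2026) study client-specific windows under drift. They show that a common window can lose an unbounded factor, with client weights and arrival rates fixed in advance. Here data volumes and weights respond to payments, and all clients share one staleness coefficient.

Our lower bound follows the general idea of dissipativity, which certifies steady operation by moving costs between time steps (Angeli et al., 2012). The work lies in finding such a certificate for this nonconvex problem. Our equilibrium analysis uses a logarithmic potential in the manner of Eisenberg & Gale (1959).

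## 3. Problem Formulation

### 3.1. Federated Learning with General Buffer Updates

There are $N$ clients and rounds $t=0,\dots,T-1$. Data volumes are real numbers. Client $k$ collects $\Delta_k(t)\ge0$ in round $t$, and these data have age 1 in round $t+1$. We encode its initial buffer by $\Delta_k(-1)=D_k^0>0$ and put $\Delta_k(s)=0$ for $s<-1$.

**Definition 3.1.** A *policy* specifies the collections and the amount $n_k(t,u)$ of data of age $u\in\{1,2,\dots\}$ that client $k$ uses in round $t$, subject to

$$0\le n_k(t,u)\le\Delta_k(t-u).\tag{1}$$

The client's volume is $D_k(t)=\sum_un_k(t,u)$. Its degree of staleness (DoS) is the mean age $S_k(t)=\sum_uu\,n_k(t,u)/D_k(t)$. We write $D(t)$ and $S(t)$ for the volume and mean age of all buffers together.

Constraint (1) even allows a client to return to data it skipped earlier. The loss and the clients' cost in round $t$ are

$$\ell(t)=\frac a{D(t)}+bS(t)+\sum_k\frac{D_k(t)}{D(t)}e_k,\qquad C(t)=\sum_kC_k(t),\tag{2}$$

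where $C_k(t)=\alpha_k\Delta_k(t)^2+\beta_kD_k(t)^2$ and $a,b,\alpha_k,\beta_k>0$. We set $\ell(t)=\infty$ if $D(t)=0$. Client $k$ has heterogeneity level $\delta_k>0$ and penalty $e_k=\zeta\delta_k^2$, where $\zeta\ge0$. Round $t$ has weight $\omega_t=\kappa_1^{T-1-t}$, with $0<\kappa_1\le1$.

This is FedStream's objective divided by its payment weight $\gamma\in(0,1)$. In that paper's notation, $(a,b,\zeta)=\frac{1-\gamma}{\gamma}(\kappa_2N\psi^2,\kappa_3\sigma^2,\kappa_4)$. It derives the loss from a convergence bound, in which $\kappa_1=1$ corresponds to the largest permitted learning rate. We take the objective as given and make no claim about test accuracy.

Our benchmark is

$$\mathrm{OPT}_T=\min_{\text{policies}}\sum_{t=0}^{T-1}\big(\omega_t\ell(t)+C(t)\big).\tag{3}$$

For $\kappa_1=1$, let $\mathrm{OPT}=\liminf_T\mathrm{OPT}_T/T$. Constants in asymptotic statements about $T$ may depend on the instance, but not on the policy.

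### 3.2. Lower Bound for General Buffer Updates

**Definition 3.2.** For $c>0$, let the window $w_k$ be the positive root of

$$w_k+\frac{\beta_k}{2\alpha_k}w_k^3=\frac cb,\tag{4}$$

and put

$$D^*=\Big(\sum_k\frac{bw_k^3}{4\alpha_k}\Big)^{1/2},\qquad\Delta_k^*=\frac{bw_k^2}{4\alpha_kD^*},\qquad D_k^*=w_k\Delta_k^*.\tag{5}$$

Fix a value of $c$ solving the first equation below, and define $V$ by the second:

$$\sum_kD_k^*\Big(c-\frac{bw_k}2\Big)=a,\qquad V=c+\frac a{2D^*}.\tag{6}$$

Such a $c$ exists. Indeed, $\sum_kD_k^*=D^*$ and $bw_k<c$, so the sum in (6) lies between $cD^*/2$ and $cD^*$. It is continuous in $c$ and runs from $0$ to $\infty$.

**Theorem 3.3.** *Let $\kappa_1=1$. Every policy satisfies*

$$\sum_{t=0}^{T-1}\big(\ell(t)+C(t)\big)\ge T\Big(V+\frac b2+\min_ke_k\Big)-O(1).\tag{7}$$

*Suppose also that all $e_k$ equal $e$. Let client $k$ collect $\Delta_k^*$ in each round and keep its newest $D_k^*$ units. The long-run cost of this policy is $V+b/2+e+\varepsilon$, where*

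$$\varepsilon=b\sum_k\frac{D_k^*}{D^*}\,\frac{\{w_k\}(1-\{w_k\})}{2w_k}\le b\min\Big\{\frac12,\frac1{8\min_kw_k}\Big\}$$

*and $\{w\}$ is the fractional part of $w$.*

The proof is in Appendix A.1.

**Remark 3.4.** Inequality (7) holds on every trajectory, so it covers adaptive and randomized policies. With equal heterogeneity levels, bursts, periodic deletion and rotation among clients save at most $\varepsilon$ per round over steady windows in the long run.

## 4. System Model

### 4.1. Cost Function of the Server

The server's cost is $\sum_t\omega_t\ell(t)$ plus its total payment. Any mechanism whose payments cover the clients' costs therefore costs at least $\mathrm{OPT}_T$. If costs are known and buffers are verifiable, the server attains this value by prescribing an optimal policy and reimbursing it.

### 4.2. Utility Function of the Clients

Under FedStream, the server chooses $R>0$ and $\theta\in[0,1]$. Deletion ignores age, so $n_k(t,u)=\theta^{u-1}\Delta_k(t-u)$ and $D_k(t+1)=\theta D_k(t)+\Delta_k(t)$. With $q_k=1/\delta_k$, client $k$ solves

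$$\max_{\Delta_k\ge0}\ \sum_t\Big(\frac{q_kD_k(t)}{\phi(t)}R-C_k(t)\Big),\tag{8}$$

treating $\phi$ as given. A *mean-field equilibrium* is a profile of solutions with $\phi(t)=\sum_kq_kD_k(t)>0$ in every round.

### 4.3. Stackelberg Game Formulation

Let $U_T(R,\theta)=TR+\sum_t\omega_t\ell(t)$ be the server's cost at equilibrium. Its Stackelberg value is $U_T^{\rm FS}=\inf_{R,\theta}U_T(R,\theta)$. Thus we credit FedStream with perfectly tuned parameters.

## 5. Methodology

### 5.1. Equilibrium of the Clients in Stage II

Write $L=1/(1-\theta)$ for the mean lifetime of a sample, and put

$$h_k(L)=\frac{\alpha_k}{L^2}+\beta_k,\qquad H_j(L)=\sum_k\frac{q_k^j}{h_k(L)}\quad(j=0,1,2).$$

**Proposition 5.1.** *The mean-field equilibrium exists and is unique. If $\kappa_1=1$, then $U_T^{\rm FS}/T$ converges to*

$$U^{\rm FS}=\inf_{L\ge1}\bigg\{3\Big(\frac{a^2H_2}{2H_1^2}\Big)^{1/3}+bL+\sum_k\frac{q_ke_k}{h_kH_1}\bigg\}.\tag{9}$$

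The proof is in Appendix A.2.

### 5.2. Efficiency of the Server's Strategy in Stage I

For $\kappa_1=1$, let $\mathcal R(r)$ be the supremum of $U^{\rm FS}/\mathrm{OPT}$ over all instances with $\max_k\delta_k\le r\min_k\delta_k$. Let $\rho=1.6133\ldots$ be the real root of $\rho(2\rho-1)^2=8$.

**Theorem 5.2.** *For $\kappa_1=1$ and every $r\ge1$,*

$$\max\{1.601,\ r^2\}\le\mathcal R(r)\le\max\bigg\{\rho\Big(\frac{(r+1)^2}{4r}\Big)^{1/3},\ r^2\bigg\}.\tag{10}$$

*In particular, $\mathcal R(1)<1.614$ and $\mathcal R(r)\le\max\{1.622,r^2\}$. For $r\ge1.28$, we have $\mathcal R(r)=r^2$.*

The proof is in Appendix A.3.

**Remark 5.3.** The bound does not depend on the number of clients or on how much their costs differ. The case $r=1$ includes DUFL. The factor $r^2$ arises because a sufficiently cheap client dominates the training set despite its smaller payment weight $1/\delta_k$.

When early rounds are discounted, a constant reward pays for data that barely affect the objective.

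**Proposition 5.4.** *Fix an instance with $\kappa_1<1$. As $T\to\infty$, we have $U_T^{\rm FS}=\Theta(T^{1/3})$ and $\mathrm{OPT}_T=\Theta(1)$.*

The proof is in Appendix A.4.

### 5.3. Pricing the Degree of Staleness

A *linear pricing* announces prices $\pi_k(t,u)$ in advance. Client $k$ receives $\sum_{t,u}\pi_k(t,u)n_k(t,u)$ and chooses any policy satisfying (1) to maximize payment minus cost. Its utility is nonnegative, and its problem does not involve the other clients.

A *DoS price* has the form $\pi_k(t,u)=p_t(c_t-bu-e_k)$. The payment in round $t$ is then

$$P_k(t)=p_t\,D_k(t)\big(c_t-bS_k(t)-e_k\big).\tag{11}$$

No conservation rate is imposed. We assume that the server knows the instance, as it does when tuning FedStream, and can verify volumes and ages.

**Theorem 5.5.** *Under these assumptions, the following hold for all heterogeneity levels.*

1. *If $\kappa_1=1$, some DoS price with constant $(p_t,c_t)$ has long-run server cost at most $\min\{U^{\rm FS},\frac{35}{27}\mathrm{OPT}\}$.*
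2. *For every $T$ and $\kappa_1$, some round-dependent DoS price costs at most $1.89\,\mathrm{OPT}_T$. If $\kappa_1=1$, it costs at most $2^{1/3}\mathrm{OPT}_T+O(1)$, and no linear pricing beats it by more than $O(1)$.*
3. *For $\kappa_1=1$, linear pricing cannot guarantee a long-run ratio below $2^{1/3}$ on all instances.*

The proof is in Appendix A.5.

## 6. Numerical Example

The following instance gives the constant 1.601. Let $1/\epsilon$ be a large integer. Take two clients with $\delta_1=\delta_2=1$, $\zeta=0$, and

$$a=0.649,\quad b=\epsilon,\quad(\alpha_1,\beta_1)=\Big(\epsilon,\frac1{0.596}\Big),\quad(\alpha_2,\beta_2)=\Big(\frac1{2.808\,\epsilon^2},\epsilon\Big).\tag{12}$$

Client 1 collects cheaply and is suited to short retention. Client 2 trains cheaply and is suited to long retention. For $\kappa_1=1$, Appendices A.3 and A.5 prove these bounds as $\epsilon\to0$.

| Mechanism | Long-run server cost |
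|---|---|
| FedStream with the best $(R,\theta)$ | at least 2.1207 |
| Constant DoS price | at most 1.578 |
| Sliding windows with reimbursed costs | at most 1.3245 |

The DoS price saves over 25% with the same number of tuned parameters. The gap persists in large populations: replacing each client by $M$ copies with coefficients $(M\alpha_k,M\beta_k)$, and keeping $a$ fixed, leaves all three bounds unchanged.

## 7. Conclusion

With equal round weights and equal heterogeneity levels, FedStream's long-run cost can be improved by a factor above 1.601 on some instances, and never by 1.614. Unequal heterogeneity and discounting each make the gap unbounded. Pricing staleness restores a constant ratio in both cases, with round-dependent prices in the discounted case. We have not determined $\mathcal R(r)$ exactly near $r=1$. Private costs, unverifiable ages and clients who anticipate their effect on $\phi$ are outside our analysis.

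## A. Proofs of Theoretical Results

### A.1. Proof of Theorem 3.3

Put $s_k=c-bw_k>0$, $X=\sum_kbw_kD_k^*$ and $Y=\sum_ks_kD_k^*$. Equations (4)–(6) give

$$\begin{gathered}\alpha_k(\Delta_k^*)^2=\frac{bw_kD_k^*}{4D^*},\qquad\beta_k=\frac{s_k}{2D_k^*D^*},\\ cD^*=X+Y,\qquad a=\frac X2+Y,\qquad VD^*=\frac{5X}4+\frac{3Y}2.\end{gathered}\tag{13}$$

**Step 1: charging collection costs to later rounds.** For round $t$ and $\xi>0$, let

$$f_k(\xi)=\frac{\Delta_k(t-\lceil w_k\xi\rceil)}{\Delta_k^*}-1.$$

Charge this round the amount

$$\Phi_k(t)=\alpha_k(\Delta_k^*)^2\bigg[1+4\int_0^1(1-\xi)f_k(\xi)\,d\xi+\frac23\int_0^{3/2}f_k(\xi)^2\,d\xi\bigg].$$

Write $d_s=\Delta_k(s)/\Delta_k^*-1\ge-1$ and $J=\lceil3w_k/2\rceil$. Both $2(1-\xi)$ on $[0,1]$ and $2/3$ on $[0,3/2]$ are probability densities. Hence

$$\sum_{t=0}^{T-1}\Phi_k(t)=\alpha_k(\Delta_k^*)^2\Big[T+\sum_{s=-J}^{T-1}(2A_sd_s+B_sd_s^2)\Big],$$

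where $A_s,B_s\in[0,1]$, and both equal 1 for $0\le s\le T-1-J$. The terms with $s<0$ are bounded by constants. Each of the last $J$ terms is at most $2d_s+d_s^2+2$, because $d_s\ge-1$. Since $\Delta_k(s)^2=(\Delta_k^*)^2(1+2d_s+d_s^2)$, we get

$$\sum_t\Phi_k(t)\le\sum_t\alpha_k\Delta_k(t)^2+O(1).$$

It therefore suffices to prove, in every round with $D(t)>0$, that

$$\Gamma:=\frac a{D(t)}+b\Big(S(t)-\frac12\Big)+\sum_k\big(\beta_kD_k(t)^2+\Phi_k(t)\big)\ge V.\tag{14}$$

**Step 2: bounding one round.** Let $x=D(t)/D^*$ and $\mu=\min\{x,3/2\}$. Define

$$g(\xi)=x(1-\xi)_+-(\mu-\xi)_+\qquad(\xi\ge0),$$

which vanishes beyond $3/2$. We have $D_k(t)(S_k(t)-\frac12)=\int_0^\infty v\,n_k(t,\lceil v\rceil)\,dv$. Using $v\ge\mu w_k-(\mu w_k-v)_+$ and (1),

$$bD_k(t)\Big(S_k(t)-\frac12\Big)\ge\mu bw_kD_k(t)-bw_kD_k^*\Big[\frac{\mu^2}2+\int_0^{3/2}(\mu-\xi)_+f_k\Big].$$

By (13) and completing a square,

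$$D(t)\beta_kD_k(t)^2=\frac{xs_kD_k(t)^2}{2D_k^*}\ge\mu s_kD_k(t)-\frac{\mu^2}{2x}s_kD_k^*.$$

Also by (13),

$$D(t)\Phi_k(t)=bw_kD_k^*\Big[\frac x4+\int_0^{3/2}\Big(x(1-\xi)_+f_k+\frac x6f_k^2\Big)\Big].$$

Add these three relations and sum over $k$. The terms linear in $D_k(t)$ total $\mu cD(t)=\mu x(X+Y)$. The integrands satisfy $gf_k+xf_k^2/6\ge-3g^2/(2x)$. Substituting $a$ and $V$ from (13) gives

$$D(t)(\Gamma-V)\ge X\,I_1+Y\,I_2,$$

where

$$I_1=\frac12+\mu x-x-\frac{\mu^2}2-\frac3{2x}\int g^2,\qquad I_2=1+\mu x-\frac{3x}2-\frac{\mu^2}{2x}.$$

For $x\le1$, the graph of $g$ is a triangle with base 1 and height $x(1-x)$. For $1\le x\le3/2$, the graph of $-g$ is a triangle with base $x$ and height $x-1$. For $x\ge3/2$, the function $g$ is piecewise linear with values $x-\frac32,-\frac12,0$ at $\xi=0,1,\frac32$. This yields:

| Range | $\int g^2$ | $I_1$ | $I_2$ |
|---|---|---|---|
| $0<x\le1$ | $x^2(1-x)^2/3$ | $(1-x)^3/2$ | $(x-1)^2$ |
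| $1\le x\le\frac32$ | $x(x-1)^2/3$ | $0$ | $(x-1)^2$ |
| $x\ge\frac32$ | $(x^2-\frac72x+\frac{27}8)/3$ | $\frac98-\frac{27}{16x}$ | $1-\frac9{8x}$ |

In every case $I_1,I_2\ge0$. This proves (14), and hence (7).

**Step 3: the window policy.** After a finite warm-up, client $k$ has volume $D_k^*$ and staleness

$$\frac1{w_k}\int_0^{w_k}\lceil v\rceil\,dv=\frac{w_k+1}2+\frac{\{w_k\}(1-\{w_k\})}{2w_k}.$$

By (13), the loss is then $c+b/2+e+\varepsilon$, and the clients' cost is $(X/4+Y/2)/D^*=a/(2D^*)$. ∎

### A.2. Proof of Proposition 5.1

**Existence and uniqueness.** Consider the potential

$$W(\Delta)=\sum_t\Big(R\ln\sum_kq_kD_k(t)-C(t)\Big),\qquad\Delta\ge0.$$

It is strictly concave. It tends to $-\infty$ as $\|\Delta\|\to\infty$ or as a total volume tends to zero, so it has a unique maximizer. Its first-order conditions are those of the concave problems (8) with $\phi(t)=\sum_kq_kD_k(t)$. The maximizer is therefore the unique equilibrium.

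**Fixed parameters.** Let $\kappa_1=1$, $R>0$ and $\theta<1$. Define

$$p=\sqrt{2R/H_2},\qquad\bar D_k=\frac{pq_k}{2h_k},\qquad\bar\phi=\sum_kq_k\bar D_k.$$

Then $R=p\bar\phi=2\sum_kh_k\bar D_k^2$. Bound $\alpha_k\Delta_k(t)^2$ below by its tangent at $(1-\theta)\bar D_k$, and use $\sum_t\Delta_k(t)\ge(1-\theta)\sum_tD_k(t)-D_k^0$. This gives

$$\sum_tC_k(t)\ge\sum_t\Big[h_k\bar D_k^2+pq_k(D_k(t)-\bar D_k)+\beta_k(D_k(t)-\bar D_k)^2\Big]-O(1).$$

Put $\bar W=R\ln\bar\phi-R/2$ and $\chi(y)=y-1-\ln y\ge0$. The linear terms cancel, and we obtain

$$W\le T\bar W-\sum_t\Big[R\,\chi\big(\phi(t)/\bar\phi\big)+\sum_k\beta_k(D_k(t)-\bar D_k)^2\Big]+O(1).\tag{15}$$

Constant collection $(1-\theta)\bar D_k$ gives $D_k(t)=\bar D_k+\theta^t(D_k^0-\bar D_k)$, and hence $W\ge T\bar W-O(1)$. So at equilibrium the sum in (15) is $O(1)$. Consequently $D(t)$ is bounded above and away from zero, and $\sum_t|D_k(t)-\bar D_k|=O(\sqrt T)$.

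The definition of FedStream's buffers gives

$$S(t)=\sum_{j=0}^t\theta^j\frac{D(t-j)}{D(t)}.\tag{16}$$

With $\bar D=\sum_k\bar D_k=pH_1/2$, it follows that

$$\frac{U_T(R,\theta)}T=\frac a{\bar D}+\frac{2H_2}{H_1^2}\bar D^2+bL+\sum_k\frac{q_ke_k}{h_kH_1}+O(T^{-1/2}).\tag{17}$$

All these estimates are uniform on compact subsets of $\{R>0,\ 0\le\theta<1\}$. Minimizing the main term over $\bar D>0$ and $L\ge1$ gives (9).

**Parameters that depend on $T$.** Take $(R_T,\theta_T)$ with cost within 1 of $U_T^{\rm FS}=O(T)$. Then $R_T$ is bounded. By the uniformity in (17), it remains to exclude limit points with $\theta=1$ or $R=0$.

Each client does at least as well as by collecting nothing, so

$$\beta_k\sum_tD_k(t)^2\le TR_T+\beta_k(D_k^0)^2\sum_t\theta_T^{2t}.\tag{18}$$

Together with $a/D(t)=O(T)$, this gives $|\ln D(t)|=O(\ln T)$. For fixed $j$, the inequality $y\ge1+\ln y$ and telescoping give

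$$\sum_{t\ge j}\frac{D(t-j)}{D(t)}\ge T-O(j\ln T).$$

If $\theta_T\to1$ along a subsequence, (16) now shows that the average staleness diverges. If $R_T\to0$ while $\theta_T$ stays away from 1, (18) shows that the average volume tends to zero. The average of $a/D(t)$ then diverges by Jensen's inequality. Both cases contradict a cost of $O(T)$. ∎

### A.3. Proof of Theorem 5.2

Let $\mathrm{OPT}^0$ be the optimum with all $e_k$ replaced by zero. Put

$$F(L)=3\Big(\frac{a^2}{2H_0(L)}\Big)^{1/3},$$

which is nonincreasing on $L>0$. We first prove

$$\inf_{L\ge1}\big(F(L)+bL\big)\le\rho\,\mathrm{OPT}^0.\tag{19}$$

**Case $c\ge b/2$.** Let $L_0=c/(2b)$ and $z_k=bw_k/c\in(0,1)$. By (13),

$$\frac1{h_k(L_0)}=\frac{D^*D_k^*}c\cdot\frac2{2z_k^3+1-z_k}\ge\frac{D^*D_k^*}c(2-z_k).$$

The inequality follows from

$$2-(2-z)(2z^3+1-z)=z(1-z)(3+2z-2z^2)\ge0\qquad(0\le z\le1).$$

Summing over $k$ and using (6) gives $H_0(L_0)\ge2aD^*/c^2$. Since $\rho(2\rho-1)^2=8$, the AM–GM inequality yields

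$$F(L_0)\le3\Big(\frac{ac^2}{4D^*}\Big)^{1/3}\le\frac{\rho a}{2D^*}+2\cdot\frac{(2\rho-1)c}4=\rho V-\frac c2.$$

Take $L=\max\{1,L_0\}$. Then $bL\le c/2+3b/4$, so

$$F(L)+bL\le\rho V+\frac{3b}4\le\rho\Big(V+\frac b2\Big).$$

Theorem 3.3 gives (19).

**Case $c<b/2$.** Let $V_0=\min_{D>0}\big(a/D+D^2/H_0(1)\big)$, so that $F(1)=2^{1/3}V_0$. Apply Definition 3.2 with any staleness coefficient $b'>0$, and mark the resulting quantities with primes. If $c'\le b'$, all windows are below 1. By (13) and Cauchy–Schwarz, we then have

$$V'\ge\frac a{D'}+\sum_k(\alpha_k+\beta_k)(D_k')^2\ge V_0.$$

Taking $b'=b$ shows that $V_0\le V\le3c/2<b$.

Now take $b'=V_0$. Then $V'\ge V_0$, either by the last display or because $V'>c'>b'$. Since $S(t)\ge1$, we have $bS(t)\ge b'S(t)+b-b'$. Theorem 3.3 with coefficient $b'$ gives

$$\mathrm{OPT}^0\ge V'+\frac{b'}2+b-b'\ge b+\frac{V_0}2.$$

As $V_0<b$, we conclude that $(F(1)+b)/\mathrm{OPT}^0\le\frac23(1+2^{1/3})<\rho$. This completes the proof of (19).

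**Unequal heterogeneity.** Let $q_-$ and $q_+$ be the smallest and largest $q_k$, and put $K=(r+1)^2/(4r)\ge1$. Summing $(q_k-q_-)(q_+-q_k)/h_k\ge0$ gives

$$H_2+q_-q_+H_0\le(q_-+q_+)H_1.$$

By AM–GM, $H_0H_2\le KH_1^2$, which is Kantorovich's inequality. From (9) and (19),

$$U^{\rm FS}\le\rho K^{1/3}\,\mathrm{OPT}^0+\max_ke_k.$$

Also $\mathrm{OPT}\ge\mathrm{OPT}^0+\min_ke_k$ and $\max_ke_k\le r^2\min_ke_k$. This proves the upper bound in (10).

At $r=1.28$ we have $\rho K^{1/3}<1.622<r^2$. Since $K$ increases and $K^{1/3}/r^2$ decreases in $r$, the numerical upper bounds follow.

**Lower bound 1.601.** Use instance (12). Let client 1 use $0.298$ fresh units per round. Let client 2 keep $0.702$ units in a window of $1/\epsilon$ rounds. Then $D=1$, and

$$\mathrm{OPT}\le0.649+0.351+0.149+0.1755+O(\epsilon)=1.3245+O(\epsilon).\tag{20}$$

The four terms are the volume penalty, staleness, training cost and collection cost.

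For FedStream, write $y=\epsilon L$. We have $H_0=H_1=H_2\le0.596+2.808y^2$. Hence

$$U^{\rm FS}\ge\inf_{y\ge0}\Big(\frac Gv+y\Big),\qquad v=(1+\eta y^2)^{1/3},$$

where $\eta=2.808/0.596$ and $G=3(0.649^2/1.192)^{1/3}$. These constants satisfy $2.1207<G<2.121$ and $\eta G^2<21.2$.

Let $Q(v)=v^4+v^3+v^2-21.2(v-1)$. We have $Q(1.45)>0.03$, $Q'(1.45)=0.202$, and $Q''\ge20$ on $[1,\infty)$. So $Q\ge0.03-0.202^2/40>0$ on that interval. Therefore

$$y^2=\frac{(v-1)(v^2+v+1)}\eta\ge\frac{21.2\,(v-1)^2}{\eta v^2}\ge G^2\Big(1-\frac1v\Big)^2.$$

Thus $U^{\rm FS}\ge G$. Letting $\epsilon\to0$ gives $\mathcal R(r)\ge2.1207/1.3245>1.601$.

**Lower bound $r^2$.** Take $\delta_1=1$, $\delta_2=r$, $\zeta=1$, $a=b=\alpha_1=\beta_1=\epsilon$ and $\alpha_2=\beta_2=\epsilon^2$. For every $L$, client 2 has share $1/(1+r\epsilon)$ in (9). Hence $U^{\rm FS}\ge r^2/(1+r\epsilon)$. Using one fresh unit from client 1 in each round gives $\mathrm{OPT}\le1+4\epsilon$. Let $\epsilon\to0$. ∎

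### A.4. Proof of Proposition 5.4

The last round gives $\mathrm{OPT}_T\ge b$. For the upper bound, use the initial data in round 0, and only $\omega_t^{1/3}$ fresh units per client in each round $t\ge1$. This costs $O(1+\sum_t\omega_t^{2/3})=O(1)$.

Under FedStream with $\theta=0$, the potential $W$ separates over rounds, and $D(t)=\Theta(\sqrt R)$ for $t\ge1$. Choosing $R=T^{-2/3}$ gives $U_T^{\rm FS}=O(T^{1/3})$.

For the lower bound, fix any $(R,\theta)$ and a client $k$. Its first-order conditions, as in the source paper, are $2\alpha_k\Delta_k(t-1)=\lambda(t)_+$, where

$$\lambda(T)=0,\qquad\lambda(t)=\frac{q_kR}{\phi(t)}-2\beta_kD_k(t)+\theta\lambda(t+1).$$

Let $E(t)=D_k(t)-\theta^tD_k^0$ be the collected part of its buffer, for $0\le t\le T$. Then $E(0)=0$ and $E(T)=\theta E(T-1)$.

If $\max E>0$, let $t\in[1,T-1]$ be the first maximizer. Then $\Delta_k(t-1)>0$ and

$$\Delta_k(t-1)\ge(1-\theta)E(t)\ge\Delta_k(t).$$

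Hence $\lambda(t)\ge\lambda(t+1)_+\ge\theta\lambda(t+1)$. It follows that $2\beta_kD_k(t)\le q_kR/\phi(t)\le R/D_k(t)$. Thus $\max E\le\sqrt{R/(2\beta_k)}$.

If initial data make up at least half of $D(T-1)$, then $\ell(T-1)\ge bT/2$. Otherwise $D(T-1)=O(\sqrt R)$, and the cost is at least $TR+\Omega(R^{-1/2})=\Omega(T^{1/3})$. ∎

### A.5. Proof of Theorem 5.5

**Part 1: the best steady plan.** A *steady plan* consists of numbers $0\le n_k(u)\le\Delta_k$ with $\sum_uu\,n_k(u)<\infty$. Its loss $\ell$ and cost $C$ are given by (2). Let $Z$ be the minimum of $\ell+2C$ over steady plans.

The minimum is attained. Among plans of value at most $B$, deleting all ages above $B/b$ increases neither $\ell$ nor $C$, and the remaining plans form a compact set. Each FedStream steady state in Appendix A.2 is a steady plan with $R=2C$. Hence $Z\le U^{\rm FS}$.

To compare $Z$ with $\mathrm{OPT}$, take an optimal $T$-round policy, and write $\langle\cdot\rangle$ for averages over its rounds. Let $m(t)=\ell(t)-a/D(t)$ and $\tau=35/54$. By continuity, there is $z>0$ such that

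$$g(t)=\frac{D(t)\,(z-m(t))_+}a\quad\text{satisfies}\quad\langle g^2\rangle=\frac1\tau.$$

Define a steady plan by $n_k(u)=\tau\langle g(t)n_k(t,u)\rangle$ and $\Delta_k=\max_un_k(u)$. Then

$$\sum_{k,u}(z-bu-e_k)n_k(u)=\tau a\langle g^2\rangle=a,$$

so its loss is exactly $z$. By Cauchy–Schwarz and (1), its cost is at most $\tau\langle C(t)\rangle+O(1/T)$.

In each round, $z\le m(t)+g(t)a/D(t)\le\max\{1,g(t)\}\,\ell(t)$. Moreover, $1/\max\{1,g\}\ge1-4g^2/27$ for $g\ge0$, because $4g^3-27g+27=(2g-3)^2(g+3)$. Averaging gives

$$\langle\ell\rangle\ge z\Big(1-\frac4{27\tau}\Big)=\frac{27}{35}z.$$

Since $2\tau=35/27$, we get $Z\le\frac{35}{27}\langle\ell+C\rangle+O(1/T)$. Thus $Z\le\frac{35}{27}\mathrm{OPT}$.

**Part 1: implementation.** Mark a minimizing plan with bounded ages by bars. Set $p=1/(2\bar D)$ and post the constant prices $\pi_k(u)=p(\bar\ell-bu-e_k)$. Put $\nu_k(u)=\pi_k(u)-2\beta_k\bar D_k$.

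The derivative of $\ell+2C$ in $n_k(u)$ at the plan is $-2\nu_k(u)$. First-order optimality over each client's cone of plans gives

$$\sum_u\nu_k(u)_+\le2\alpha_k\bar\Delta_k,\qquad\sum_u\nu_k(u)\bar n_k(u)=2\alpha_k\bar\Delta_k^2.$$

By the equality, the plan pays client $k$ exactly $2\bar C_k$ per round. Following it after a finite warm-up earns utility $T\bar C_k-O(1)$. By the inequality and (1), every policy earns at most

$$T\bar C_k+2\alpha_k\bar\Delta_kD_k^0-\sum_t\Big[\alpha_k(\Delta_k(t)-\bar\Delta_k)^2+\beta_k(D_k(t)-\bar D_k)^2\Big].$$

For a best response, the last sum is therefore $O(1)$. Its utility is $T\bar C_k+O(1)$ and its cost is $T\bar C_k+O(\sqrt T)$. Write $P(t)=\sum_kP_k(t)$. Since the plan's total payment per round is $2\bar C=pa$, we get

$$\sum_tP(t)=Tpa+O(\sqrt T).\tag{21}$$

The volumes $D(t)$ are bounded above, and we next bound them below. Some client has $\pi_k(1)>0$, since $pa>0$. In a round $t\ge1$, it cannot gain by using slightly more fresh data, collecting more if necessary. This forces $\pi_k(1)\le2(\alpha_k+\beta_k)D_k(t)$. In round 0, it similarly has $D_k(0)\ge\min\{D_k^0,\pi_k(1)/(2\beta_k)\}$.

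No client uses data with a negative price, so $0\le P(t)\le p\bar\ell D(t)=O(1)$. Finally,

$$\ell(t)=\bar\ell+\frac{a-P(t)/p}{D(t)}.$$

Replacing the denominator by $\bar D$ changes the sum over rounds by $O(\sqrt T)$. By (21), the server's cost is $T(\bar\ell+2\bar C)+O(\sqrt T)=TZ+O(\sqrt T)$. This proves part 1.

For the example in Section 6, scale the plan in (20) by $2^{-1/3}$. This gives $Z\le2^{1/3}(0.649+0.3245)+0.351+O(\epsilon)$, which is below $1.578$ for small $\epsilon$.

**Part 2.** Let $Z_T$ be the minimum of $\sum_t(\omega_t\ell(t)+2C(t))$ over policies. Multiplying all chosen amounts by a factor in $[0,1]$ preserves (1). Applying the factor $2^{-1/3}$ to an optimal policy for (3) gives

$$Z_T\le2^{1/3}\,\mathrm{OPT}_T.$$

Under any linear pricing, consider a best response with total payment $\Pi$ and total cost $\Lambda$. Scaling it by $y\in[0,1]$ earns $y\Pi-y^2\Lambda$, which must be maximal at $y=1$. Hence $\Pi\ge2\Lambda$, and every linear pricing costs the server at least $Z_T$.

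Now take a policy attaining $Z_T$, and set $p_t=\omega_t/(2D(t))$ and $c_t=\ell(t)$. The derivative of $\omega_t\ell(t)$ in $n_k(t,u)$ is $-2\pi_k(t,u)$. The first-order conditions for $Z_T$ are therefore those of the clients' concave problems, so the policy is a best response.

It is the unique best response. Strict concavity determines the collections and volumes, and a client fills a given volume with its newest data because prices strictly decrease with age.

The total payment in round $t$ is $\omega_ta/(2D(t))\le\omega_t\ell(t)/2$. So the server's cost is at most $\frac32Z_T\le1.89\,\mathrm{OPT}_T$.

Suppose now that $\kappa_1=1$. Put $\nu_k(t,u)=\pi_k(t,u)-2\beta_kD_k(t)$. Client $k$'s policy maximizes the linearized utility

$$\sum_{t,u}\nu_k(t,u)\,n'(t,u)-2\alpha_k\sum_t\Delta_k(t)\Delta'(t)$$

over feasible $(n',\Delta')$. The part involving newly collected data is linear on a cone, so its maximum is zero. Only the initial data remain, and

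$$\sum_t\big(P_k(t)-2C_k(t)\big)=D_k^0\sum_t\nu_k(t,t+1)_+.\tag{22}$$

There is a constant $B$, independent of $T$, with $\ell(t)\le B$ in every round. Indeed, for $t\ge1$ we could raise $\Delta_1(t-1)$ to at least 1 and use only one fresh unit from client 1 in round $t$. Minimality then gives $\ell(t)\le a+b+e_1+2\alpha_1+2\beta_1$. Round 0 is handled in the same way using client 1's initial data.

Since $a/D(t)\le B$, we obtain

$$\nu_k(t,t+1)_+\le\frac B{2a}\big(B-b(t+1)\big)_+.$$

Thus (22) is $O(1)$, and the server's cost is $Z_T+O(1)$. This proves part 2.

**Part 3.** Take one client with $a=\beta_1=1$, $\alpha_1=b=\epsilon$ and $\zeta=0$. Let $M=\min_{D>0}(1/D+D^2)$. Using only fresh data gives $\mathrm{OPT}\le M+O(\epsilon)$. Every linear pricing costs at least

$$Z_T\ge T\min_{D>0}\Big(\frac1D+2D^2\Big)=2^{1/3}MT.$$

Letting $\epsilon\to0$ completes the proof. ∎
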